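\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{df}{Definition}
\DeclareMathOperator{\supp}{supp}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Note on odd Mahonian numbers and the collapse of level $r$ consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Odd Mahonian numbers and level $r$ consensus}
\institute{}
\maketitle

\begin{abstract}
Poliakov proved that, for $K$ alternatives, consensus of level $r$ coincides
with consensus of level $1$ for all $r\le K!/2-c$, where $c\le K(K-1)/4$. The
least such $c$ is half the number of odd Mahonian numbers $T(K,k)$. We prove
that, for each $\eps>0$, it is at least $K^{3/2-\eps}$ for all $K$ outside a
set of density zero, and that it is at least $K/9$ for all sufficiently
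large $K$.
\end{abstract}

Mahajne, Nitzan and Volij \cite{MNV} proposed level $r$ consensus as a
weakening of unanimity that still guarantees a Condorcet winner. We recall
their definitions. Let $\mathcal P$ be the set of linear orders on $K>2$
alternatives, and let $d(\succ,\succ')$ be the number of pairs of alternatives
on which $\succ$ and $\succ'$ disagree. For a profile $\pi\in\mathcal P^n$ and
a set $C\subseteq\mathcal P$, write $\mu_\pi(C)$ for the number of voters whose
order lies in $C$. Fix ${\succ_0}\in\mathcal P$.

\begin{df}
For disjoint nonempty $C,C'\subseteq\mathcal P$, write $C\ge_{\succ_0}C'$ if
some bijection $\phi:C\to C'$ satisfies
$d(\succ,\succ_0)\le d(\phi(\succ),\succ_0)$ throughout $C$. Write
$C>_{\succ_0}C'$ if, in addition, one of these inequalities is strict.
\end{df}

\begin{df}
Let $1\le r\le K!/2$. A profile $\pi$ has \emph{consensus of level $r$} around
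$\succ_0$ if, among pairs of disjoint $r$-element sets
$C,C'\subseteq\mathcal P$,
\begin{enumerate}
\item every pair with $C\ge_{\succ_0}C'$ has $\mu_\pi(C)\ge\mu_\pi(C')$, and
\item some pair with $C>_{\succ_0}C'$ has $\mu_\pi(C)>\mu_\pi(C')$.
\end{enumerate}
\end{df}

Each level implies the next one \cite[Proposition 1]{MNV}. Level $1$ is very
restrictive: Nitzan, Nitzan and Segal-Halevi \cite{NNS} found it in none of 315
real profiles. It is therefore natural to ask how many levels are weaker than
level $1$. The number of orders at distance $k$ from $\succ_0$ is the
\emph{Mahonian number} $T(K,k)$. Put
\[
c(K)=\tfrac12\,\bigl|\{k: T(K,k)\text{ is odd}\}\bigr|.
\]
For $K=3,\dots,9$ its values are $1,3,3,6,8,8,12$. Theorem 1 of Poliakov
\cite{Pol} says that there is $c\le K(K-1)/4$ such that, for any number of
voters, all levels $r\le K!/2-c$ are equivalent to level $1$. The proof there
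takes $c=c(K)$. Its parity argument has an easy converse.

\begin{prp}\label{converse}
There is a profile that has consensus of every level $r$ with
$K!/2-c(K)<r\le K!/2$ around $\succ_0$, but not consensus of level $1$ around
$\succ_0$.
\end{prp}
\begin{proof}
Give each order $\succ$ to $K(K-1)-2d(\succ,\succ_0)$ voters, and add one voter
at distance $1$ from $\succ_0$. Two orders at distance $1$ now have different
frequencies, so level $1$ fails. Let $\phi$ witness $C\ge_{\succ_0}C'$, where
$|C|=r>K!/2-c(K)$. If $\phi$ preserved all distances to $\succ_0$, then
$C\cup C'$ would have an even number of elements at each distance, which gives
$2r\le K!-2c(K)$. Hence $C>_{\succ_0}C'$ and
$\mu_\pi(C)-\mu_\pi(C')\ge2-1>0$. Such a pair exists: sort $\mathcal P$ by
distance and take the first $r$ and the last $r$ orders. \qed
\end{proof}

So exactly $c(K)$ levels escape the collapse, and the bound $K(K-1)/4$ can be
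lowered only to the extent that odd Mahonian numbers are rare. We show that
they cannot be very rare.

We know of no earlier lower bound stated for $c(K)$. A general theorem of
Massey, Costello and Justesen \cite{MCJ} says that a polynomial over
$\mathbb F_2$ with a root of multiplicity exactly $e$ at $1$ has at least as
many terms as $(1+q)^e$. For the generating polynomial of the $T(K,k)$ one has
$e=O(K\log K)$, so this cannot give more than $O(K\log K)$. The nearest parity
results concern descent sets of permutations \cite{CEPR}, Gaussian polynomials
with one parameter fixed \cite{Pen}, and partitions with a fixed bound on the
number of parts \cite{Kar}. Our main result is the following.

\begin{thm}\label{main}
For every $\eps>0$ there is $\delta>0$ such that
\[
c(K)\ge K^{3/2-\eps}
\]
for all but $O_\eps(M^{1-\delta})$ integers $K$ with $3\le K\le M$.
\end{thm}

Theorem \ref{linear} below gives a linear bound for every large $K$. From now
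on all polynomials and series have coefficients in $\mathbb F_2$, and $\supp$
denotes the set of exponents with nonzero coefficient. Let
$(q)_m=\prod_{e=1}^m(1-q^e)$. It is classical \cite[Section 5.1.1]{Knu} that
\[
F_K:=\sum_kT(K,k)q^k=\frac{(q)_K}{(1-q)^K}.
\]
Put $S_K=\supp F_K$, so that $|S_K|=2c(K)$. We will use two immediate facts:
\begin{gather}
(1-q)^tF_{K+t}=F_K\,\Pi_{K,t},\quad\text{where }
\Pi_{K,t}=\prod_{e=1}^t(1-q^{K+e}),\label{rows}\\
k\in\supp\bigl((1-q)^tF_K\bigr)\ \Longrightarrow\
S_K\cap[k-t,k]\ne\varnothing.\label{blur}
\end{gather}

The plan is to start from one element of some $S_K$ and repeatedly trade a
well separated subset of $S_K$ for a larger, less separated subset of a nearby
$S_{K'}$. The large scales give a factor of about $K^{1/2}$. There we use a
$q$-analogue of an idea of Buhovsky, Logunov, Malinnikova and Sodin \cite{BLMS}
on discrete harmonic functions: next to a region of zeros, a solution is
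polynomial in one variable and so cannot vanish often. The small scales give a
factor of about $K$. There we write exponents as $xK+y$ and work in the plane,
using Newton polygons and a simple case of the bush argument from the Kakeya
problem \cite{Bou}.

\medskip\noindent\emph{Proof of Theorem \ref{main}.}
Fix $0<\eps\le1/10$, let $M$ be sufficiently large in terms of $\eps$, and put
\[
\alpha=M^{\eps^3},\qquad\beta=M^{\eps^5},\qquad\gamma=M^{\eps^7},\qquad
h=\lceil\eps^{-5}\rceil .
\]
We write $f\gg g$ if $f/g$ is bounded below by a positive absolute constant,
and $o(\cdot)$ refers to $M\to\infty$. Let $B\subseteq[M,2M]$ be any set of
integers with $|B|>12hM/\gamma$. We will show that
\begin{equation}\label{goal}
|S_K|\ge M^{3/2-5\eps}\quad\text{for some }K\in B.
\end{equation}
It follows that at most $12hM^{1-\eps^7}$ integers $K\in[M,2M]$ have
$c(K)<K^{3/2-6\eps}$. Summing over dyadic intervals and renaming $\eps$ gives
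the theorem.

We first make room to move inside $B$. Let $B_0=B$. Let $B_{i+1}$ consist of
those $K\in B_i$ such that, for every real $\lambda\in[1,M]$, each of the
intervals $[K-\lambda,K]$ and $[K,K+\lambda]$ contains at least
$\lambda/\gamma$ elements of $B_i$.

\begin{lm}\label{prune}
The set $B_{3h}$ is nonempty.
\end{lm}
\begin{proof}
Consider the $K\in B_i$ for which some interval $[K,K+\lambda]$ violates the
condition. Take the least one with its interval, then the least one beyond that
interval, and so on. These disjoint intervals lie in $[M,3M]$ and cover all such
$K$. Together they contain at most $2M/\gamma$ elements of $B_i$. Intervals to
the left are treated in the same way. Thus
$|B_i\setminus B_{i+1}|\le4M/\gamma$, and the lemma follows. \qed
\end{proof}

The next lemma shows that a long run of even numbers in one row forces odd
numbers near prescribed places in most of the following rows.

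\begin{lm}\label{gap}
Let $\ell\ge1$ and $j\ge0$ be integers. Suppose that $p\in S_K$ and that $S_K$
does not meet $[p-\ell(K+\ell),p)$. Then, for all but at most $j$ values
$t\in\{0,\dots,\ell\}$, the set $S_{K+t}$ has an element within distance
$2\ell^2$ of $p+j(K+1)$.
\end{lm}
\begin{proof}
Write $F_K=F^-+q^pH$, where $H(0)=1$ and $\deg F^-<p-\ell(K+\ell)$. For
$t\le\ell$ we have $\deg(F^-\Pi_{K,t})<p$, so
$\supp(q^pH\Pi_{K,t})\subseteq\supp(F_K\Pi_{K,t})$. Let
$I\subseteq\{0,\dots,\ell\}$ have $j+1$ elements. By \eqref{rows} and
\eqref{blur}, it suffices to find $t\in I$ for which $\supp(H\Pi_{K,t})$ has an
element within distance $\ell^2$ of $j(K+1)$.

Euler's identity $\prod_{e\ge0}(1-zq^e)^{-1}=\sum_{m\ge0}z^m/(q)_m$ (see
\cite[Chapter 2]{And}), with $z=q^{K+t+1}$, gives
\[
H\Pi_{K,t}=\widetilde H\sum_{m\ge0}\frac{q^{m(K+1)}}{(q)_m}\,(q^t)^m,
\qquad \widetilde H=H\prod_{e>K}(1-q^e).
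\]
Put $D_t=\prod_{t'\in I\setminus\{t\}}(q^t-q^{t'})$. The divided difference
$\sum_{t\in I}(q^t)^m/D_t$ is $0$ for $m<j$. For $m\ge j$ it is the complete
homogeneous symmetric polynomial of degree $m-j$ in the nodes $q^t$. In
particular it is a polynomial in $q$, equal to $1$ when $m=j$. Hence the lowest
term of
\[
\sum_{t\in I}\frac{(q)_\ell}{D_t}\,H\Pi_{K,t}
\]
is $q^{j(K+1)}$. Now $D_t$ is a power of $q$, with exponent at most
$j\ell\le\ell^2$, times $\prod_{t'\in I\setminus\{t\}}(1-q^{|t-t'|})$. This
product divides $(q)_t(q)_{\ell-t}$, which divides $(q)_\ell$. So
$(q)_\ell/D_t$ is a Laurent polynomial supported in $[-\ell^2,\ell^2]$. Some
summand contains $q^{j(K+1)}$, and its index $t$ is as required. \qed
\end{proof}

\begin{df}
Let $R>0$. Two integers are \emph{$(K,R)$-close} if their difference is $xK+y$
for some integers $x,y$ with $|x|\le R$ and $|y|\le R^2$. Let $U_K(R)$ be the
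largest size of a subset of $S_K$ whose elements are more than $RM$ apart. Let
$V_K(R)$ be the largest size of a subset of $S_K$ in which no two distinct
elements are $(K,R)$-close.
\end{df}

\begin{lm}\label{large}
Let $K\in B_{i+1}$ and $\sqrt M\le R\le M^{1-\eps}$. Then there are $K'\in B_i$
and $R'\in\{R/\beta,R/\alpha\}$ with
\[
U_{K'}(R')\ge(R/R')^{1-\eps}\,U_K(R).
\]
\end{lm}
\begin{proof}
Let $P\subseteq S_K$ attain $U_K(R)$. Put $\ell=\lfloor R/\beta\rfloor$ and
$g=3\ell M$. Then $g\ge\ell(K+\ell)$, $g>RM/\beta$ and $g=o(RM)$. Call $p\in P$
\emph{open} if there is $p'\in S_K\cap[p-RM/4,p]$ such that $S_K$ does not meet
$[p'-g,p')$.

If $p$ is not open, we can descend from $p$ through $S_K$, by steps of length
at most $g$, until we leave $[p-RM/4,p]$. So this interval contains $\gg\beta$
elements of $S_K$ that are at least $g$ apart. If at least half of $P$ is not
open, we get $U_K(R/\beta)\gg\beta|P|$. This suffices, as
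$\beta^\eps\to\infty$.

Otherwise fix $p'$ for each open $p$. Let $I=\{t\in[0,\ell]:K+t\in B_i\}$, so
$|I|\ge\ell/\gamma$. Let $J$ be the set of multiples of
$\lceil2R/\alpha\rceil$ in $[0,|I|/2]$, so $|J|\gg\alpha/(\beta\gamma)$. Take
an open $p$ and $j\in J$. By Lemma \ref{gap}, for at least half of the
$t\in I$ the set $S_{K+t}$ has an element within $2\ell^2$ of $p'+j(K+1)$.
Hence a single $t\in I$ serves at least half of the pairs $(p,j)$.

Since $p'+j(K+1)\in[p-RM/4,p+g]$, these numbers are at least $2RM/\alpha$ apart
for different pairs $(p,j)$. Also $4\ell^2\le4RM^{1-\eps}<RM/\alpha$. Therefore
\[
U_{K+t}(R/\alpha)\gg\frac{\alpha}{\beta\gamma}\,|P|.
\]
This suffices, as $\alpha^\eps/(\beta\gamma)\to\infty$. \qed
\end{proof}

\begin{lm}\label{small}
Let $K\in B_{i+2}$ and $M^\eps\le R\le\sqrt M$. Then there are $K'\in B_i$ and
$0<R'\le R/\beta$ with
\[
V_{K'}(R')\ge(R/R')^{2-\eps}\,V_K(R).
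\]
\end{lm}
\begin{proof}
Let $P\subseteq S_K$ attain $V_K(R)$, and put
\[
a=R/10,\qquad s=R/\beta,\qquad\rho=R/\alpha .
\]
Note that $s=o(R)$, $\rho=o(s)$ and $R=o(\rho^2)$.

Let $K'\in B_i$, $|K'-K|\le R/2$ and $R'\le R/2$. We say that $p\in P$ has $N$
\emph{descendants of kind} $(K',R')$ if there are $N$ integer points $(x,y)$
with
\begin{equation}\label{desc}
|x|\le R/4,\qquad|y|\le R^2/8,\qquad p+xK'+y\in S_{K'},
\end{equation}
any two of which differ by more than $R'$ in $x$ or by more than $R'^2$ in $y$.
No two of the resulting integers $p+xK'+y$ are $(K',R')$-close. Indeed, for the
same $p$, closeness means $\Delta x\,K'+\Delta y=x''K'+y''$ with $|x''|\le R'$
and $|y''|\le R'^2$. As $|\Delta y-y''|\le R^2/2<K'$, this forces
$(\Delta x,\Delta y)=(x'',y'')$, which is excluded. For different
$p,\bar p\in P$, closeness gives $p-\bar p=xK'+y$ with $|x|\le R$ and
$|y|\le R^2/2$. Then $|y+x(K'-K)|\le R^2$, so $p$ and $\bar p$ would be
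$(K,R)$-close.

Consequently, if $\gg|P|$ elements of $P$ each have $\gg N$ descendants of one
common kind $(K',R')$, then $V_{K'}(R')\gg N|P|$. We will achieve this with one
of the following choices:
\[
\begin{array}{c|c|c}
R'&N&N/(R/R')^{2-\eps}\\ \hline
\rho&(\alpha/\beta)^2&\alpha^\eps/\beta^2\\
\sqrt R&\ R/(\alpha\gamma)^2\ &\ R^{\eps/2}/(\alpha\gamma)^2\\
s&\beta^2/\gamma&\beta^\eps/\gamma
\end{array}
\]
Each entry of the last column is at least a fixed positive power of $M$, so the
lemma will follow.

The interval $[K-s,K]$ contains at least $s/\gamma$ elements of $B_{i+1}$.
Going down from $K$, choose among them greedily $K_0<K_1<\dots<K_m=K$ with
consecutive differences greater than $24s^2/a=240s/\beta$. Then
$m+1\gg\beta/\gamma$. For $L\ge K_0$ put $G_L=(1-q)^{L-K_0}F_L$. By
\eqref{rows}, $G_{L+t}=G_L\Pi_{L,t}$. This identity and \eqref{blur} give two
facts.
\begin{enumerate}
\item[(a)] If $K_0\le L\le L'\le K$ and $k\in\supp G_{L'}$, then
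$k-xK_0-y\in\supp G_L$ for some integers $0\le x\le s$ and $0\le y\le s^2$.
\item[(b)] If $K_0\le L\le K+\rho$ and $k\in\supp G_L$, then $S_L$ meets
$[k-R,k]$.
\end{enumerate}

First suppose that, for at least half of the $p\in P$, the support of $G_K$
does not meet $[p,p+s^2]$. Take such a $p$, and let $t=K-K_0\le s$. For
$k\in S_K\cap[p,p+s^2-s]$, the coefficient of $q^{k+t}$ in $(1-q)^tF_K$ is
zero, so $S_K$ meets $(k,k+t]$. Thus we can ascend from $p$ through $S_K$, by
steps of length at most $s\le\rho^2$, until we pass $p+s^2-s$. This gives
$\gg s^2/\rho^2=(\alpha/\beta)^2$ descendants of kind $(K,\rho)$, all with
$x=0$, and we are done.

From now on we consider only those $p$ for which $\supp G_K$ meets
$[p,p+s^2]$, and we may assume that they form at least half of $P$. By (a), for
each such $p$ and each $j\in\{0,\dots,m\}$ we can fix
\begin{equation}\label{pj}
p_j=p+\xi K_0+\eta\in\supp G_{K_j},\qquad|\xi|\le s,\quad|\eta|\le s^2,
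\end{equation}
with integers $\xi,\eta$ depending on $p$ and $j$. Let
\[
E=\{(x,y)\in\mathbb Z^2:p_j+xK_j+y\in\supp G_{K_j}\}.
\]
Join two points of $E$ if they differ by at most $\rho$ in $x$ and by at most
$\rho^2$ in $y$. Let $Z$ be the connected component of the origin, and let
$W=[-a,a]\times[-s^2,s^2]$. Call the pair $(p,j)$ \emph{bounded} if
$Z\subseteq W$. Otherwise fix a path in $Z$ that starts at the origin and ends
at its first point outside $W$. Call the pair \emph{steep} if this last point
has $|y|>s^2$, and \emph{flat} if not. One of these three types accounts for at
least a third of the pairs.

In each case below, the descendants have $|x|\le a+O(s)$ and $|y|=O(sR)$ when
measured from $p$ by means of \eqref{pj}. So they obey the size bounds
in \eqref{desc}.

\smallskip\noindent\emph{Steep pairs.}
Fix $j$ such that $(p,j)$ is steep for $\gg|P|$ elements $p$. For each integer
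$e$ with $0\le e\le s^2/(4\rho^2)$, the path of such a pair has a point with
$4e\rho^2\le|y|\le(4e+1)\rho^2$. By (b), lowering $y$ by at most $R\le\rho^2$
yields an element of $S_{K_j}$. The new values of $y$ are at least $2\rho^2$
apart. So $p$ has $\gg(\alpha/\beta)^2$ descendants of kind $(K_j,\rho)$.

\smallskip\noindent\emph{Bounded pairs.}
Fix $j$ such that $(p,j)$ is bounded for $\gg|P|$ elements $p$. As
$K_j\in B_{i+1}$, there is $K'=K_j+t\in B_i$ with $\rho/\gamma-1\le t\le\rho$.
For a bounded pair, consider the nonzero Laurent polynomials
\[
f=\sum_{(x,y)\in Z}X^xY^y,\qquad\Pi=\prod_{e=1}^t(1-XY^e).
\]
Since $G_{K'}=G_{K_j}\Pi_{K_j,t}$, the coefficient of $q^{p_j+xK_j+y}$ in
$G_{K'}$ is the parity of the number of points of $E$ in $(x,y)-\supp\Pi$. Any
two such points are joined, because
$\supp\Pi\subseteq[0,\rho]\times[0,\rho^2]$. If one of them lies in $Z$, then
all do. Hence
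\[
(x,y)\in\supp(f\Pi)\ \Longrightarrow\ p_j+xK'+(y-tx)\in\supp G_{K'}.
\]

The Newton polygon of a product is the Minkowski sum of the Newton polygons of
the factors. So the lower boundary of the Newton polygon of $f\Pi$ has an edge
of each slope $e=1,\dots,t$. The left end $(x_e,y_e)$ of this edge is a vertex
and therefore belongs to $\supp(f\Pi)$. For $e+1\le t/2$, convexity gives
\[
x_{e+1}\ge x_e+1,\qquad y_{e+1}-y_e\le\tfrac t2\,(x_{e+1}-x_e).
\]
Thus the numbers $y_e-tx_e$, $1\le e\le t/2$, decrease by at least $t/2$ at
each step. Keeping every $\lceil6R/t\rceil$-th one leaves
$\gg t^2/R\gg R/(\alpha\gamma)^2$ numbers that are at least $3R$ apart. After
we apply (b) they are still at least $2R$ apart. So $p$ has
$\gg R/(\alpha\gamma)^2$ descendants of kind $(K',\sqrt R)$.

\smallskip\noindent\emph{Flat pairs.}
There are $\gg|P|$ elements $p$ such that $(p,j)$ is flat for at least
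$(m+1)/6$ indices $j$. Fix such a $p$. We move all of its flat paths to row
$K_0$, where they leave the neighbourhood of $p$ in different directions.

A flat path stays in the strip $|y|\le s^2$, and along it $|x|$ goes from $0$
to more than $a$ by steps of at most $\rho$. Select on each flat path $\gg\beta$
points with $a/2\le|x|\le a$ whose first coordinates are more than $5s$ apart.
Put $t_j=K_j-K_0\le s$. By \eqref{pj} and (a), a selected point $(x,y)$ of the
$j$-th path gives an element $p+x'K_0+y'$ of $\supp G_{K_0}=S_{K_0}$ with
\[
|x'-x|\le2s,\qquad|y'-t_jx|\le3s^2.
\]
Suppose that two selections, the second marked by bars, satisfy
$|x'-\bar x'|\le s$ and $|y'-\bar y'|\le s^2$. Then $|x-\bar x|\le5s$ and
$|t_jx-t_{\bar\jmath}\,\bar x|\le7s^2$. It follows that
\[
|t_j-t_{\bar\jmath}|\cdot\frac a2\le
|t_jx-t_{\bar\jmath}\,\bar x|+t_{\bar\jmath}\,|x-\bar x|\le12s^2.
\]
The spacing of the $K_j$ forces $j=\bar\jmath$, and then $|x-\bar x|\le5s$
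shows that the two selections coincide. So $p$ has $\gg\beta^2/\gamma$
descendants of kind $(K_0,s)$. This was the last case of
Lemma \ref{small}. \qed
\end{proof}

We can now prove \eqref{goal}. By Lemma \ref{prune} we may start with
$K\in B_{3h}$ and $R=M^{1-\eps}$, where $U_K(R)\ge1$ because $0\in S_K$. Apply
Lemma \ref{large} as long as $R>3\alpha\sqrt M$. Since $\beta^h\ge M$, this
takes at most $h$ steps. We arrive at some $K\in B_{2h}$ and
$3\sqrt M<R\le3\alpha\sqrt M$ with
\[
U_K(R)\ge\bigl(M^{1/2-\eps}/(3\alpha)\bigr)^{1-\eps}\ge M^{1/2-2\eps}.
\]
Integers that are $(K,\sqrt M)$-close differ by at most $2M^{3/2}+M<RM$. Hence
$V_K(\sqrt M)\ge M^{1/2-2\eps}$.

Now restart from $R=\sqrt M$ and apply Lemma \ref{small} until $R<M^\eps$.
Again there are at most $h$ steps, so we end at some $K\in B_0=B$ with
\[
|S_K|\ge M^{1/2-2\eps}\cdot M^{(1/2-\eps)(2-\eps)}\ge M^{3/2-5\eps}.
\]
This completes the proof of Theorem \ref{main}. \qed

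\medskip
That argument moves between rows, so it says nothing about a prescribed $K$.
The next theorem has no exceptional set.

\begin{thm}\label{linear}
We have $\liminf_{K\to\infty}c(K)/K\ge1/(12\ln2)$. In particular,
$c(K)\ge K/9$ for all sufficiently large $K$.
\end{thm}

\noindent\emph{Proof.}
Let $K$ be large, and let $Q=2^b$ be the greatest power of $2$ with
$24Q^2\le K$. Then $b=(\frac12+o(1))\log_2K$ as $K\to\infty$. The first lemma
uses the known link between the numbers $T(K,k)$ with $k\le K$ and the
pentagonal numbers \cite[Section 5.1.1]{Knu}.

\begin{lm}\label{classes}
The set $S_K$ meets every residue class modulo $Q$.
\end{lm}
\begin{proof}
Choose $0\le t<Q$ with $Q\mid K+t$. By Euler's pentagonal number theorem
\cite[Chapter 1]{And},
\[
(1-q)^{K+t}F_K\equiv(1-q)^t\sum_{e\in\mathbb Z}q^{e(3e-1)/2}\pmod{q^{K+1}}.
\]
For $Q\le u<2Q$, the exponent $\omega_u=u(6u-1)$ given by $e=2u$ is at most
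$K$. It exceeds the preceding exponent of the sum by $4u-1>t$. So
$q^{\omega_u}$ occurs on the left. As $(1-q)^{K+t}$ is a polynomial in $q^Q$,
the set $S_K$ meets the class of $\omega_u$. These $Q$ classes are distinct,
since $\omega_u-\omega_v=(u-v)(6u+6v-1)$ and the second factor is odd. \qed
\end{proof}

\begin{lm}\label{divides}
There is $\Lambda=(\frac12+o(1))Kb/Q$ such that $1-q^{mQ}$ divides $F_K$ for
every odd prime $m\le\Lambda$.
\end{lm}
\begin{proof}
Let $\sigma(u)$ be the sum, over $1\le e\le u$, of the largest power of $2$
dividing $e$. With $\ell=\lfloor\log_2u\rfloor$ we have
\[
\sigma(u)=u+\sum_{j=1}^{\ell}2^{j-1}\lfloor u/2^j\rfloor
\ge u+\frac{\ell u}2-2^\ell\ge\frac u2\lfloor\log_2u\rfloor .
\]
Let $u_0$ be the least integer for which the last expression is at least $Q$.
Then $u_0=(2+o(1))Q/b$. Put $\Lambda=K/u_0$.

For $m\le\Lambda$ the polynomial $(q)_K$ is divisible by
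$\prod_{e=1}^{u_0}(1-q^{me})$. In characteristic $2$ this product is divisible
by $(1-q^m)^{\sigma(u_0)}$, and so by $(1-q^m)^Q$. For odd $m$ the polynomial
$\Phi=1+q+\dots+q^{m-1}$ is coprime to $1-q$, so $\Phi^Q$ divides $F_K$.
Moreover, $1-q$ divides $(1-q^e)/(1-q)$ for each even $e\le K$, and
$\lfloor K/2\rfloor\ge Q$. Hence $\Phi^Q(1-q)^Q=1-q^{mQ}$ divides $F_K$. \qed
\end{proof}

Take any class modulo $Q$, and let $w$ be the number of elements of $S_K$ in
it. By Lemma \ref{classes} we can fix one of them, say $k$. For each odd prime
$m\le\Lambda$, Lemma \ref{divides} shows that $S_K$ has an even number of
elements in every class modulo $mQ$. So $m$ divides $(k-k')/Q$ for one of the
other $w-1$ elements $k'$. The product of these nonzero quotients is at most
$(K^2/Q)^w$ in absolute value, and it is divisible by all odd primes up to
$\Lambda$. The prime number theorem gives $w\ln(K^2/Q)\ge(1-o(1))\Lambda$.
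Summing over the $Q$ classes, we obtain
\[
2c(K)\ge(1-o(1))\,\frac{Q\Lambda}{\ln(K^2/Q)}
=(1-o(1))\,\frac{Kb}{3\ln K}=(1-o(1))\,\frac{K}{6\ln2}.
\]
This completes the proof of Theorem \ref{linear}. \qed

\begin{cor}
Let $\mathcal K$ be an infinite set of integers greater than $2$. Suppose that
for each $K\in\mathcal K$ and any number of voters, consensus of every level
$r\le K!/2-g(K)$ around $\succ_0$ is equivalent to consensus of level $1$
around $\succ_0$, where $g(K)$ is a nonnegative integer. Then $g(K)\ge K/9$ for
all large $K\in\mathcal K$. If $\mathcal K$ has positive upper density, then
$g(K)$ is not $O(K^\theta)$ for any $\theta<3/2$.
\end{cor}
\begin{proof}
Proposition \ref{converse} gives $g(K)\ge c(K)$. Apply Theorems \ref{linear}
and \ref{main}. \qed
\end{proof}

Thus the exponent $2$ in the bound of \cite{Pol} cannot be lowered below $3/2$.
We have not closed the gap between these two exponents. It is natural to guess
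that about half of the Mahonian numbers in a row are odd, so that
$c(K)\sim K^2/8$, but we do not prove this.

\end{document}
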